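\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float,enumerate}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\Sweep}{\operatorname{Sweep}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}

\begin{document}
\title{A strongly convergent primal-dual method for minimax problems
with an unknown nonlinear preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a primal-dual method for nonsmooth nonconvex-nonconcave saddle-point problems in Hilbert spaces whose whole sequence of iterates converges in norm to a stationary point. We assume that one point satisfies a weak Minty inequality after preconditioning by some uniformly monotone operator that is bounded on bounded sets. This operator may be nonlinear, asymmetric and discontinuous. The method never evaluates it and uses only a lower bound, up to a constant factor, on its modulus of monotonicity. Neither weak continuity nor any condition at the other stationary points is needed. The main device is a recursion that turns finitely many shallow separations into one deep separation. The result corrects and strengthens the weak convergence theorem of Zhang, Wang and Zhang. For a strongly monotone Lipschitz preconditioner we also obtain dimension-free polynomial bounds on the residual and on the number of large moves of the iterates.
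\end{abstract}

\section{Introduction}
Let $\mathcal X,\mathcal Y$ be real Hilbert spaces. We study the saddle-point problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\phi(x,y)-g(y),
\end{equation}
in which $f,g$ are proper, lower semicontinuous and convex, while $\phi$ has an $L$-Lipschitz gradient but need not be convex-concave. Its stationary points are the zeros of $P=A+B$, where $A=(\partial f,\partial g)$ and $B=(\nabla_x\phi,-\nabla_y\phi)$.

For monotone $P$, primal-dual methods such as \cite{CP} can be read as preconditioned proximal iterations. B\`ui and Combettes \cite{BuiC} and Giselsson \cite{Gis} allow nonlinear and asymmetric preconditioners, and correct each step by a projection onto a separating halfspace. Zhang, Wang and Zhang \cite{ZWZ} apply this scheme to \eqref{eq:problem}. Their main result, Theorem 5.1, asserts that the distance from the iterates to each zero converges, that the residual vanishes, and that the iterates converge weakly to a zero. It is stated for weakly convex-weakly concave $\phi$, but the proof uses cocoercivity of $B$ and maximal monotonicity of $P$. As stated, it fails for $\phi(x,y)=xy$ (Example \ref{ex:counter}). More generally, minimax problems without further structure can require exponentially many gradient queries \cite{BCCH}.

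For nonmonotone $P$, the standard structure is the weak Minty inequality \cite{DDJ,PLPFC},
\begin{equation}\label{eq:wm}
\ip{v}{r-u^*}\ge-\rho\|v\|^2\qquad\text{whenever }v\in Pr.
\end{equation}
One such point $u^*$ gives residual bounds for first-order methods when $\rho<1/L$ \cite{AKW,PMC}. Convergence of the iterates is usually proved under stronger hypotheses. In \cite{PLPFC,EPLP} a Minty-type inequality is imposed at every zero. The recent weak convergence theorem of Pesquet and Rold\'an \cite{PR} for warped resolvents assumes comonotonicity at every zero and a sequentially weak-strong closed graph. For finite-dimensional variational inequalities with $\rho=0$, Ye and He \cite{YH} need only one Minty point. All these arguments start from computable halfspaces that contain a solution.

Le, Dao and Th\'era \cite{LDT} move the preconditioner into the hypothesis. They assume that $\ip{v-v'}{Mr-Mr'}\ge0$ for all $v\in Pr$, $v'\in Pr'$, and obtain weak and strong convergence theorems. Their methods evaluate $(M+\lambda P)^{-1}$, so a suitable $M$ must first be found. This leads to our question. Can convergence of the iterates be obtained from the mere \emph{existence} of a preconditioner under which \emph{one} point is a weak Minty point?

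We show that it can. The difficulty is that, for unknown $M$, a step gives neither a known halfspace containing a solution nor a known distance that decreases. We therefore replace Fej\'er monotonicity by a recursion over scales. Each call either returns a deeper separation or runs forever, and in the latter case it confines all later iterates to a small ball.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item Our main result, Theorem \ref{th:main}, gives a deterministic method with all three conclusions of \cite[Theorem 5.1]{ZWZ}, with norm convergence in place of weak convergence. It needs only a one-point inequality for an unknown, possibly discontinuous, preconditioner.
\item The assumption covers solvable monotone problems and \eqref{eq:wm} for all $\rho<1/L$. It also covers minimax problems that violate \eqref{eq:wm} for every $\rho$, and minimax problems that admit no strongly monotone Lipschitz preconditioner.
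\item If the preconditioner is $\mu$-strongly monotone and $q$-Lipschitz, the convergence becomes quantitative. For any $p>\pi/\arcsin(\mu/q)$, the method can be tuned to make $O(\varepsilon^{-p})$ moves larger than $\varepsilon$ in its entire run and to reach residual $\varepsilon$ in $O(\varepsilon^{-p})$ steps. For Lipschitz inclusions, the threshold for the residual exponent cannot be lowered.
\end{itemize}

\noindent\textbf{Organization.}
Section 2 fixes notation and Section 3 introduces the assumption on the preconditioner. Section 4 describes the method, and Section 5 states the convergence results. Section 6 compares them with earlier algorithms, and Section 7 concludes. Proofs are in the Appendices.

\section{Preliminaries}
\subsection{The operators}
Put $\Hs=\mathcal X\times\mathcal Y$ and let $\Ball(c,R)$ be the closed ball with center $c$ and radius $R$. We write $\gra P=\{(r,v):v\in Pr\}$ and $\zer P=\{u:0\in Pu\}$; see \cite{BC} for monotone operators. A \emph{modulus} is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(s)\to\infty$ as $s\to\infty$. A map $M:\Hs\to\Hs$ is \emph{uniformly monotone with modulus $\psi$} if
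\begin{equation}\label{eq:um}
\ip{Mu-Mu'}{u-u'}\ge\|u-u'\|\,\psi(\|u-u'\|)\qquad(u\ne u').
\end{equation}
The case $\psi(s)=\mu s$ is $\mu$-strong monotonicity.

\subsection{The reformulation of \eqref{eq:problem}}
With $u=(x,y)$, we seek a solution of
\[
0\in Pu=Au+Bu,\qquad
Au=\begin{bmatrix}\partial f(x)\\ \partial g(y)\end{bmatrix},\qquad
Bu=\begin{bmatrix}\nabla_x\phi(u)\\-\nabla_y\phi(u)\end{bmatrix}.
\]
We use only the following properties of these operators.

\begin{assumption}\label{as:1}
$A$ is maximally monotone, $B$ is $L$-Lipschitz, and $B+\gamma I$ is monotone for some $\gamma\in[0,L]$.
\end{assumption}

For \eqref{eq:problem} this always holds with $\gamma=L$. If $\phi$ is weakly convex-weakly concave with a smaller constant, that constant can serve as $\gamma$.

\begin{example}\label{ex:counter}
Take $f=g=0$ and $\phi(x,y)=xy$ on $\mathbb R^2$, so that $L=1$ and $\gamma=0$. In \cite[Algorithm 1]{ZWZ} choose $N_1=N_2=4I$, $Q=0$ and $\theta_k=1$. The hypotheses of \cite[Theorem 5.1]{ZWZ} hold. The prediction is $u_k-\frac14Bu_k$, and the projection gives $u_{k+1}=u_k-\frac{15}{64}Bu_k$. Hence $\|u_{k+1}\|^2=(1+(15/64)^2)\|u_k\|^2$, and the iterates diverge unless $u_0=0$.
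\end{example}

\section{The unknown preconditioner $M$}
Fix a modulus $\psi$ and a number $\rho\ge0$ with $\rho\gamma<1$.

\begin{assumption}\label{as:2}
There are a point $u^*\in\Hs$ and a map $M:\Hs\to\Hs$, uniformly monotone with modulus $\psi$ and bounded on bounded sets, such that
\begin{equation}\label{eq:pm}
\ip{v}{M(r+\rho v)-Mu^*}\ge0\qquad\text{for all }(r,v)\in\gra P.
\end{equation}
\end{assumption}

For $M=I$, inequality \eqref{eq:pm} is exactly \eqref{eq:wm}. For $\mu$-strongly monotone $M$, it follows from $\ip{v}{Mr-Mu^*}\ge-\rho\mu\|v\|^2$. It is unchanged when $M$ is multiplied by a positive constant. Thus $\psi(s)=s$ covers every strongly monotone $M$, and the single choice $\psi(s)=s\exp(-1/s)$ covers all moduli $cs^a$ with $c>0$ and $a\ge1$. From now on we write
\[
V=M-Mu^*,\qquad\text{so that }Vu^*=0.
\]

\subsection{The well-defined resolvent}
Fix $\sigma>\rho$ with $\sigma\gamma<1$, and put
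\[
J=(I+\sigma P)^{-1},\qquad
\tau=\frac{1/\sigma-\gamma}{(1/\sigma+L)^2},\qquad
\chi=\sqrt{1-\tau(1/\sigma-\gamma)}<1.
\]
To approximate $Jc$, let $Fr=r-\tau Br-\frac\tau\sigma(r-c)$ and $r^0=c$, and iterate
\begin{equation}\label{eq:fb}
r^{i+1}=(I+\tau A)^{-1}Fr^i,\qquad
v^{i+1}=\tau^{-1}(Fr^i-r^{i+1})+Br^{i+1}.
\end{equation}
Each step uses one new gradient of $\phi$ and the proximal maps of $\tau f$ and $\tau g$.

\begin{lemma}\label{lem:res}
Under Assumption \ref{as:1} the following hold.
\begin{enumerate}[(i)]
\item $J$ is single-valued, has full domain and is $(1-\sigma\gamma)^{-1}$-Lipschitz. Its fixed points are the zeros of $P$.
\item For $i\ge1$, $v^i\in Pr^i$ and $\|c-r^i-\sigma v^i\|\le\frac{2\sigma}{\tau}\chi^i\|c-Jc\|$.
\item If Assumption \ref{as:2} also holds, then $u^*\in\zer P$.
\end{enumerate}
\end{lemma}

\subsection{Examples}
In both examples $f=g=0$, and \eqref{eq:pm} holds with $\rho=0$.

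\begin{example}[Unknown mixing of the variables]\label{ex:mix}
Let $\phi=\phi_0\circ T$, where $T$ is a linear isomorphism and $\phi_0$ is convex-concave with saddle point $Tu^*$. Put $S(x,y)=(x,-y)$ and $M=ST^{-1}ST$. Then
\[
\ip{Bu}{M(u-u^*)}=\ip{S\nabla\phi_0(Tu)}{Tu-Tu^*}\ge0,
\]
so Assumption \ref{as:2} holds whenever $M$ is strongly monotone.

For instance, let $\phi_0(x,y)=\sqrt{1+x^2}-\sqrt{1+y^2}$ and let $T$ be the rotation by $\pi/6$. Then $M=T^2$ is $\frac12$-strongly monotone. At $Tu=(s^2,s)$,
\[
\ip{Bu}{u}=\ip{S\nabla\phi_0(Tu)}{T^{-1}u}
=\Big(\frac{1-\sqrt3}{2}+o(1)\Big)s^2\qquad(s\to\infty).
\]
Since $B$ is bounded, \eqref{eq:wm} fails for every $u^*$ and every $\rho$.
\end{example}

\begin{example}[No strongly monotone Lipschitz preconditioner]\label{ex:log}
On $\mathbb R^2$ let $\ell=3+\log(1+1/\|u\|)$ and $K(x,y)=(-y,x)$. Define
\[
\phi(x,y)=\frac{y^2-x^2}{2}-\frac{4xy}{\ell},\qquad Mu=2u+\ell Ku,
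\]
with $\phi(0)=0$ and $M0=0$. We have $\|u\|\|\nabla\ell\|\le1$, and $\|u\|^2\|\nabla^2\ell\|$ is bounded. Hence $\nabla\phi$ is Lipschitz, and $M$ is continuous and $1$-strongly monotone. Also $\|Bu+u-\frac4\ell Ku\|\le2\|u\|/\ell^2$, so
\[
\ip{Bu}{Mu}\ge\Big(2-\frac{2(2+\ell)}{\ell^2}\Big)\|u\|^2\ge\frac89\|u\|^2.
\]
Thus Assumption \ref{as:2} holds, and $0$ is the only zero.

Near $0$ we have $Bu=-u+o(\|u\|)$. Therefore $\gamma\ge1$, and every admissible $\rho$ is less than $1$. With $w=u+\rho Bu$, any $\mu$-strongly monotone Lipschitz map $M'$ gives
\[
\ip{Bu}{M'w-M'0}\le\Big(-\frac{\mu}{1-\rho}+o(1)\Big)\|w\|^2<0
\]
for small $u\ne0$. By Lemma \ref{lem:res}(iii), no such $M'$ satisfies \eqref{eq:pm}.
\end{example}

\section{Primal-dual method with recursive correction}
\subsection{The correction step}
The following notion takes the place of a separating halfspace.

\begin{definition}
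A unit vector $e$ is a \emph{$\delta$-cut at $c$} if $\ip{e}{V(c-\delta e)}\ge0$.
\end{definition}

For $M=I$ this says that $u^*$ lies in the halfspace $\{z:\ip{e}{c-z}\ge\delta\}$. A prediction with a large residual supplies a cut.

\begin{lemma}\label{lem:base}
Let Assumption \ref{as:2} hold and let $\delta>0$. Suppose that $(r,v)\in\gra P$ satisfies $\|c-r-\sigma v\|\le\varepsilon\le\delta/2$ and $(\sigma-\rho)\|v\|\ge2\delta$. Then $v/\|v\|$ is a $\delta$-cut at $c$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\|Vu-Vu'\|\le b$ on $\Ball(c,3\delta)$, and $\varepsilon b\le\frac\delta2\psi(\frac\delta2)$.
\item $V$ is $1$-strongly monotone and $\kappa$-Lipschitz, and $\varepsilon\kappa\le\delta/2$.
\end{enumerate}
\end{lemma}

If the residual at $c$ is small, we collect shallower cuts at nearby points and combine them. The points come from a mean value iteration \cite{Mann} with the Gr\"unwald--Letnikov weights of fractional calculus \cite{Lub}. For $\alpha\in(0,1]$ let $a_1=\alpha$ and $a_{i+1}=a_i(i-\alpha)/(i+1)$. Then
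\begin{equation}\label{eq:weights}
a_i\ge0,\qquad\sum_{i\ge1}a_i=1,\qquad
1-\sum_{i\ge1}a_iX^i=(1-X)^\alpha\quad(|X|<1).
\end{equation}
Given a center $c$, a step $\eta>0$ and vectors $e_0,\dots,e_{N-1}$, define
\begin{equation}\label{eq:mann}
\bar z_k=c+\sum_{i=1}^ka_i(z_{k-i}-c),\qquad z_k=\bar z_k-\eta e_k\qquad(0\le k<N).
\end{equation}
Note that $\bar z_k$ is a convex combination of $c,z_0,\dots,z_{k-1}$.

\begin{lemma}\label{lem:avg}
Let $t=(1-\frac1{4N})^2$ and $\Sigma(w)=\sum_{k<N}t^k\ip{e_k}{Vz_k-Vw}$.
\begin{enumerate}[(i)]
\item Suppose that $V$ is monotone, that $\Ball(c,D)$ contains $w,z_0,\dots,z_{N-1}$, and that $\|Vu-Vu'\|\le b$ on this ball. Then
\[
\eta\,\Sigma(w)\le4NDb\,(\pi\alpha+N^{-\alpha}).
\]
\item Suppose that $V$ is $1$-strongly monotone and $\kappa$-Lipschitz, and that $\alpha=\frac2\pi\arcsin\frac1\kappa$. Then, for every $w$,
\[
\eta\,\Sigma(w)\le4\alpha^{-3}N^{1-\alpha}\|c-w\|^2.
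\]
\end{enumerate}
\end{lemma}

A \emph{schedule} consists of radii $R_j$, orders $\alpha_j$ and lengths $N_j$ for $j\ge0$, together with depths $\delta_j$ and tolerances $\varepsilon_j$ for $j\ge1$. We put $\eta_j=\delta_{j+1}/2$. Algorithm \ref{alg:1} consists of two procedures that call each other. The index $j$ is the \emph{level} of a call, and all variables are local to the call.

\begin{algorithm}[H]
\caption{Primal-dual method with recursive correction}\label{alg:1}
\textbf{Input:} $u_0\in\Hs$ and a schedule. \textbf{Run} $\Sweep(0,u_0)$.

\smallskip
\textbf{Procedure} $\Cut(j,c)$
\begin{algorithmic}[1]
\STATE iterate \eqref{eq:fb} until $(r,v)\in\gra P$ satisfies $\|c-r-\sigma v\|\le\varepsilon_j$
\STATE record $(c,r,v)$ as the next iterate $(u_n,r_n,v_n)$, $n=1,2,\dots$
\STATE if $(\sigma-\rho)\|v\|\ge2\delta_j$, return $v/\|v\|$; otherwise return $\Sweep(j,c)$
\end{algorithmic}
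\textbf{Procedure} $\Sweep(j,c)$
\begin{algorithmic}[1]
\STATE set $\bar e=0$ and $t=(1-\frac1{4N_j})^2$, and take the weights $a_i$ of order $\alpha_j$
\FOR{$k=0,\dots,N_j-1$}
\STATE $\bar z_k=c+\sum_{i=1}^ka_i(z_{k-i}-c)$
\IF{$\|\bar z_k-c\|\le R_j$}
\STATE $e_k=\Cut(j+1,\bar z_k)$ and $\bar e\leftarrow\bar e+t^ke_k$
\ELSE
\STATE $e_k=(\bar z_k-c)/\|\bar z_k-c\|$
\ENDIF
\STATE $z_k=\bar z_k-\eta_je_k$
\ENDFOR
\STATE return $\bar e/\|\bar e\|$, or a fixed unit vector if $\bar e=0$
\end{algorithmic}
\end{algorithm}

\subsection{The selection of parameters}
\textbf{Schedule I (general preconditioner).} For positive integers $R,b$ put
\begin{gather*}
R_j=2^{-j}R,\qquad
\delta_j=\frac{R_j}{4}\min\Big\{1,\frac{\psi(R_j/2)}b\Big\},\qquad
\varepsilon_j=\frac{\delta_j}{2}\min\Big\{1,\frac{\psi(\delta_j/2)}b\Big\},\\
\alpha_j=\min\Big\{\frac12,\frac{\eta_j\psi(\eta_j)}{300R_jb}\Big\},\qquad
N_j=\big\lceil\alpha_j^{-1/\alpha_j}\big\rceil.
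\end{gather*}
We call this schedule \emph{valid} if
\begin{equation}\label{eq:valid}
\|u_0-u^*\|\le R,\qquad\psi(R/2)\ge2\|Vu_0\|,\qquad
\|Vu-Vu'\|\le b\ \text{ on }\Ball(u_0,2R).
\end{equation}
Under Assumption \ref{as:2} a valid pair exists: choose first $R$ and then $b$ large enough. The method will not need to know which pairs are valid.

\medskip
\noindent\textbf{Schedule II (Lipschitz preconditioner).} Suppose that $M$ is $\mu$-strongly monotone and $q$-Lipschitz. After dividing $M$ by $\mu$, we may take $V$ to be $1$-strongly monotone and $\kappa$-Lipschitz, with $\kappa=q/\mu$. For $\Lambda\ge2$ and $\delta_0>0$ put
\begin{gather*}
\alpha_j=\alpha=\frac2\pi\arcsin\frac\mu q,\qquad
N_j=N=\Big\lfloor\Big(\frac{32\Lambda^2}{\alpha^3}\Big)^{1/\alpha}\Big\rfloor+1,\\
\delta_j=\Lambda^{-j}\delta_0,\qquad\varepsilon_j=\frac{\delta_j}{2\kappa},\qquad R_j=N\eta_j.
\end{gather*}
We call this schedule \emph{valid} if $\delta_0\ge\|u_0-u^*\|$.

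\begin{lemma}\label{lem:deep}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and run Algorithm \ref{alg:1} with a valid Schedule I or II.
\begin{enumerate}[(i)]
\item Every call $\Cut(j,c)$ that terminates returns a $\delta_j$-cut at $c$.
\item The call $\Sweep(0,u_0)$ does not terminate.
\end{enumerate}
\end{lemma}

\section{Convergence}
\subsection{Strong convergence}
The next lemma needs neither Assumption \ref{as:2} nor validity of the schedule.

\begin{lemma}\label{lem:alt}
Let Assumption \ref{as:1} hold, and let the schedule satisfy $\sum_jR_j<\infty$, $\delta_j\to0$ and $\varepsilon_j\to0$. If Algorithm \ref{alg:1} does not terminate, then there is $\bar u\in\zer P$ such that $u_n\to\bar u$, $r_n\to\bar u$ and $v_n\to0$ in norm.
\end{lemma}

So a wrong choice of $(R,b)$ is harmless: the run either ends or converges anyway. This gives the main result.

\begin{theorem}\label{th:main}
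Let Assumptions \ref{as:1} and \ref{as:2} hold in any real Hilbert space, and let $u_0\in\Hs$. Enumerate the pairs $(R,b)$ of positive integers. Run Algorithm \ref{alg:1} from $u_0$ with Schedule I for each pair in turn, passing to the next pair whenever a run terminates. Number the iterates consecutively across the runs. Then
\begin{enumerate}[(i)]
\item $\|u_n-z\|$ converges for every $z\in\zer P$;
\item $\|u_n-r_n\|\to0$ and $\operatorname{dist}(0,Pr_n)\le\|v_n\|\to0$;
\item $u_n$ converges in norm to a point of $\zer P$.
\end{enumerate}
\end{theorem}

\begin{remark}
The only constants and functions that enter the parameters are $L,\gamma,\rho,\psi$. In particular, one and the same method works for all strongly monotone $M$ that are bounded on bounded sets. The set $\zer P$ need not be convex or weakly closed, and the limit need not be $u^*$. The lengths in Schedule I are independent of the dimension but very large, so the theorem makes no claim of practical speed.
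\end{remark}

\subsection{Sublinear convergence}
For Schedule II put $p=\log N/\log\Lambda$. Then
\[
p\longrightarrow p_*:=\frac2\alpha=\frac{\pi}{\arcsin(\mu/q)}\qquad\text{as }\Lambda\to\infty.
\]

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:1} and \ref{as:2} hold with a $\mu$-strongly monotone and $q$-Lipschitz map $M$. Run Algorithm \ref{alg:1} with a valid Schedule II.
\begin{enumerate}[(i)]
\item All conclusions of Theorem \ref{th:main} hold.
\item For every $n>2N$,
\[
\min_{1\le k\le n}\|v_k\|\le\frac{2\delta_0}{\sigma-\rho}\Big(\frac{2N}{n}\Big)^{1/p}.
\]
\item Let $0<\varepsilon<N\delta_0$. If $1\le k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m$ and $\|u_{k_i}-u_{l_i}\|>\varepsilon$ for all $i$, then $m\le2N(N\delta_0/\varepsilon)^p$.
\item The number of steps \eqref{eq:fb} per iterate is bounded by a constant depending only on $L,\gamma,\rho,\sigma,q/\mu$ and $\Lambda$.
\end{enumerate}
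\end{theorem}

Part (iii) is a quantitative form of norm convergence. For example, summing it over dyadic values of $\varepsilon$ gives $\sum_n\|u_{n+1}-u_n\|^{p'}<\infty$ for every $p'>p$.

\subsection{A lower bound}
The exponent $p$ in Theorem \ref{th:rate}(ii) cannot be taken below $p_*$, even for methods whose iterates need not converge.

\begin{theorem}\label{th:low}
Let $0<\mu\le q$, $\alpha=\frac2\pi\arcsin(\mu/q)$, $L,R>0$ and $n\ge1$. Consider any deterministic method that chooses $w_1,\dots,w_n\in\mathbb R^{6n}$, each $w_k$ as a function of $Bw_1,\dots,Bw_{k-1}$. There is an $L$-Lipschitz map $B$ such that $P=B$ satisfies \eqref{eq:pm} with $\rho=0$, $\|u^*\|\le R$ and a linear, $\mu$-strongly monotone, $q$-Lipschitz $M$, while
\[
\min_{k\le n}\|Bw_k\|\ge\frac{\sqrt\alpha}{34}\,LR\,n^{-1/p_*}.
\]
\end{theorem}

Since $p_*\to\infty$ as $\mu/q\to0$, no single exponent serves all strongly monotone preconditioners. The bound concerns the inclusions of Assumption \ref{as:1}. We do not claim that the hard operator comes from a function $\phi$.

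\section{Connections to existing algorithms}
\textbf{Projection corrections.} If $M=I$, the step $z_k=\bar z_k-\eta_je_k$ after a call of $\Cut$ is a relaxed projection onto a halfspace containing $u^*$. If also $\alpha_j=1$, then $\bar z_k=z_{k-1}$, and a sweep is a separate-and-project iteration of the kind used in \cite{SS,BuiC,Gis,ZWZ}. Every problem to which the proof in \cite{ZWZ} applies is monotone, and so satisfies Assumption \ref{as:2} with $M=I$, $\psi(s)=s$ and $\rho=0$. For monotone problems, strong convergence is already available through Haugazeau steps \cite{BuiC}.

\medskip
\noindent\textbf{Weak Minty methods.} With $M=I$ we cover the range $\rho<1/L$ of \cite{AKW,PMC}. Here $p_*=2$. Our residual exponent comes arbitrarily close to theirs without attaining it, and our iterates converge in norm. We do not need the graph closedness or the condition at every zero used in \cite{PR}. On the other hand, \cite{PR,EPLP} allow set-valued nonmonotone terms outside Assumption \ref{as:1}.

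\medskip
\noindent\textbf{Monotone pairs.} If $(P,M)$ is a monotone pair in the sense of \cite{LDT}, every zero satisfies \eqref{eq:pm} with $\rho=0$. For kernels $M$ as in Assumption \ref{as:2}, Theorem \ref{th:main} removes both the two-point inequality and the need to know $M$. The results of \cite{LDT} also allow known kernels that are not monotone, which we do not treat.

\medskip
\noindent\textbf{Regret bounds.} Lemma \ref{lem:avg} can be read as a regret bound against nonlinear deviations. Gradient descent controls deviations whose displacement is a gradient, and circulation is the obstruction \cite{SFJ}. The long memory in \eqref{eq:mann} serves to control that circulation. The use of many time scales to remove dependence on the dimension is reminiscent of the swap regret algorithms in \cite{DDFG,PRu}. An estimate of this type controls only averages. Convergence of the iterates comes from Lemmas \ref{lem:deep} and \ref{lem:alt}.

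\section{Conclusions}
One weak Minty point relative to an unknown uniformly monotone preconditioner, bounded on bounded sets, is enough for a deterministic primal-dual method to converge in norm. For strongly monotone Lipschitz preconditioners, this convergence costs an arbitrarily small amount in the residual exponent. We leave open whether the modulus $\psi$ can be entirely unknown, whether $p=p_*$ is compatible with norm convergence, and whether Theorem \ref{th:low} holds for saddle gradients.

\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lem:res}.}
(i) The map $r\mapsto Br+(r-c)/\sigma$ is $(1/\sigma-\gamma)$-strongly monotone and $(1/\sigma+L)$-Lipschitz. Expanding the square shows that $F$ is $\chi$-Lipschitz. So $(I+\tau A)^{-1}F$ is a contraction, and its unique fixed point is the unique $r$ with $c\in r+\sigma Pr$. Monotonicity of $P+\gamma I$ gives
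\[
\ip{c-c'}{Jc-Jc'}\ge(1-\sigma\gamma)\|Jc-Jc'\|^2,
\]
and hence the Lipschitz bound. Clearly $Jc=c$ if and only if $0\in Pc$.

(ii) We have $(Fr^i-r^{i+1})/\tau\in Ar^{i+1}$, so $v^{i+1}\in Pr^{i+1}$. Moreover,
\[
r^{i+1}+\sigma v^{i+1}-c=\frac\sigma\tau(Fr^i-Fr^{i+1}),\qquad
\|r^i-r^{i+1}\|\le2\chi^i\|c-Jc\|.
\]

(iii) Let $r=Ju^*$ and $v=(u^*-r)/\sigma\in Pr$. Then $r+\rho v=u^*-(\sigma-\rho)v$. If $v\neq0$, then \eqref{eq:um} gives $\ip{v}{V(r+\rho v)}<0$, contrary to \eqref{eq:pm}. So $Ju^*=u^*$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:base}.}
Put $e=v/\|v\|$, $\xi=c-r-\sigma v$, $w=c-\delta e$ and $w'=c-\xi-2\delta e$. Then $w'=r+\rho v+se$ with $s=(\sigma-\rho)\|v\|-2\delta\ge0$. By \eqref{eq:pm} and monotonicity, $\ip{e}{Vw'}\ge0$. Since $w-w'=\delta e+\xi$, we have $\|w-w'\|\ge\delta/2$ and
\[
\delta\ip{e}{Vw}\ge\delta\ip{e}{Vw-Vw'}
\ge\ip{w-w'}{Vw-Vw'}-\varepsilon\|Vw-Vw'\|.
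\]
Both $w$ and $w'$ lie in $\Ball(c,3\delta)$. In case (i) the right side is at least $\frac\delta2\psi(\frac\delta2)-\varepsilon b\ge0$. In case (ii) it is at least $\|w-w'\|(\|w-w'\|-\varepsilon\kappa)\ge0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:avg}.}
We compare the two standard expressions for a fractional energy, one by differences and one by Fourier series.

Set $e_k=0$ for $k\ge N$, continue \eqref{eq:mann} for all $k\ge N$, and set $z_k=c$ for $k<0$. The new points lie in the convex hull of $c,z_0,\dots,z_{N-1}$. In both cases of the lemma, the sequences
\[
d_k=z_k-c,\qquad h_k=Vz_k-Vc
\]
are therefore bounded and vanish for $k<0$. For any two such sequences define
\[
E(d,h)=\sum_{k\ge0}t^k\sum_{i\ge1}a_i\ip{d_k-d_{k-i}}{h_k}.
\]
All sums converge absolutely. By \eqref{eq:mann}, $\sum_ia_i(d_k-d_{k-i})=-\eta e_k$. By \eqref{eq:weights} this implies $-\eta\sum_kt^ke_k=(1-t)^\alpha\sum_kt^kd_k$. Hence
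\begin{equation}\label{eq:sigma}
\eta\,\Sigma(w)=-E(d,h)-(1-t)^\alpha\Big\langle\sum_{k\ge0}t^kd_k,\,Vc-Vw\Big\rangle.
\end{equation}

Multiply the identity
\[
\ip{d_k-d_{k-i}}{h_k}+\ip{h_k-h_{k-i}}{d_k}
=\ip{d_k-d_{k-i}}{h_k-h_{k-i}}+\ip{d_k}{h_k}-\ip{d_{k-i}}{h_{k-i}}
\]
by $t^ka_i$ and sum. Since $\sum_ia_i(1-t^i)=(1-t)^\alpha$, we obtain
\begin{equation}\label{eq:sym}
E(d,h)+E(h,d)=\sum_{k\ge0}\sum_{i\ge1}t^ka_i\ip{d_k-d_{k-i}}{h_k-h_{k-i}}
+(1-t)^\alpha\sum_{k\ge0}t^k\ip{d_k}{h_k}.
\end{equation}

Next put $\nu=1/(4N)$ and $s=1-\nu$, so that $t=s^2$ and $\nu\le1-t\le2\nu$. In the complexification of $\Hs$ let $\hat d(\vartheta)=\sum_ks^kd_k\mathrm e^{\mathrm ik\vartheta}$. Let $\zeta=1-s\mathrm e^{\mathrm i\vartheta}$ and $\varphi=\arg\zeta\in(-\pi/2,\pi/2)$. An integral without limits will denote the mean over $\vartheta\in[-\pi,\pi]$. By \eqref{eq:weights} and Parseval's identity,
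\begin{equation}\label{eq:fourier}
E(d,h)=\operatorname{Re}\int\ip{\zeta^\alpha\hat d}{\hat h},\qquad
E(d,d)=\int|\zeta|^\alpha\cos(\alpha\varphi)\|\hat d\|^2.
\end{equation}
Identities \eqref{eq:sym} and \eqref{eq:fourier} hold for all bounded sequences vanishing at negative indices.

(i) By monotonicity, \eqref{eq:sym} is nonnegative. We have $|\operatorname{Im}\zeta^\alpha|\le\pi\alpha$, $\|d_k\|\le D$ and $\|h_k\|\le b$. Thus \eqref{eq:fourier} gives
\[
E(d,h)\ge\tfrac12\big(E(d,h)-E(h,d)\big)
\ge-\pi\alpha\int\|\hat d\|\|\hat h\|\ge-\frac{\pi\alpha Db}{1-t}.
\]
The last term of \eqref{eq:sigma} has absolute value at most $(1-t)^\alpha Db/(1-t)$. The claim follows from $1/(1-t)\le4N$ and $(1-t)^\alpha\le N^{-\alpha}$.

(ii) Put $m_k=d_k-\kappa^{-2}h_k$ and $\lambda=\sqrt{1-\kappa^{-2}}=\cos(\alpha\pi/2)$. Expanding the square gives $\|m_k-m_l\|\le\lambda\|d_k-d_l\|$ for all integers $k,l$. In particular $\|m_k\|\le\lambda\|d_k\|$. By \eqref{eq:sym}, $E(m,m)\le\lambda^2E(d,d)$. The Cauchy--Schwarz inequality in \eqref{eq:fourier} now yields
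\[
E(d,m)\le E(m,m)^{1/2}\Big(\int\frac{|\zeta|^\alpha\|\hat d\|^2}{\cos(\alpha\varphi)}\Big)^{1/2}
\le\frac12E(d,d)+\frac{\lambda^2}2\int\frac{|\zeta|^\alpha\|\hat d\|^2}{\cos(\alpha\varphi)}.
\]
Since $\cos(\alpha\varphi)\ge\lambda$, it follows that
\[
\kappa^{-2}E(d,h)=E(d,d)-E(d,m)
\ge\frac12\int|\zeta|^\alpha\big(\cos(\alpha\varphi)-\lambda\big)\|\hat d\|^2.
\]
Using $\sin(\alpha x)\ge\alpha\sin x$ on $[0,\pi/2]$ and $\operatorname{Re}\zeta\ge\nu$, we get
\[
\cos(\alpha\varphi)-\lambda=\int_{|\varphi|}^{\pi/2}\alpha\sin(\alpha x)\,dx
\ge\alpha^2\cos\varphi\ge\frac{\alpha^2\nu}{|\zeta|}.
\]
Hence $E(d,h)\ge\frac12\kappa^2\alpha^2\nu Y^2$, where $Y^2=\int|\zeta|^{\alpha-1}\|\hat d\|^2$.

By Parseval's identity, $\sum_kt^kd_k=\int\hat d/\bar\zeta$. Its norm is at most $Y\sqrt\Gamma$, where $\Gamma=\int|\zeta|^{-1-\alpha}$. From $|\zeta|^2=\nu^2+4s\sin^2(\vartheta/2)$ we have $|\zeta|\ge\max\{\nu,|\vartheta|/\pi\}$, so $\Gamma\le2\nu^{-\alpha}/\alpha$. Insert these estimates in \eqref{eq:sigma} and maximize over $Y$:
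\begin{align*}
\eta\,\Sigma(w)&\le-\tfrac12\kappa^2\alpha^2\nu Y^2+(2\nu)^\alpha\kappa\|c-w\|\,Y\sqrt\Gamma\\
&\le\frac{(2\nu)^{2\alpha}\Gamma}{2\alpha^2\nu}\|c-w\|^2
\le\frac{(4\nu)^\alpha}{\alpha^3\nu}\|c-w\|^2
=\frac{4N^{1-\alpha}}{\alpha^3}\|c-w\|^2.
\end{align*}
This proves (ii). \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:deep}.}
Consider a call $\Sweep(j,c)$ that terminates, and suppose that each of its direct calls to $\Cut$ returned a $\delta_{j+1}$-cut. We claim that the final vector $\bar e$ satisfies
\begin{equation}\label{eq:claim}
\ip{\bar e}{Vw}>0\qquad
\begin{cases}\text{for every }w\in\Ball(c,\delta_j),&\text{if }j\ge1,\\
\text{for }w=u^*,&\text{if }j=0.\end{cases}
\end{equation}
Fix such a $w$. Call an index $k$ \emph{inner} if $\|\bar z_k-c\|\le R_j$, and \emph{outer} otherwise. For an inner index, the cut property reads $\ip{e_k}{V(z_k-\eta_je_k)}\ge0$. Hence \eqref{eq:um} gives
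\begin{equation}\label{eq:inner}
\ip{e_k}{Vz_k}\ge\psi(\eta_j).
\end{equation}
Also $t^k\ge1-k/(2N_j)\ge1/2$ for $k<N_j$.

\emph{Schedule I.} We show by induction that $\|z_k-c\|\le R_j+\eta_j$. If this holds for the earlier indices, then it holds for $\bar z_k$ by convexity. For an inner index the bound on $z_k$ is immediate. For an outer index, since $\eta_j\le R_j/16$,
\begin{equation}\label{eq:outer}
z_k-c=s_ke_k\qquad\text{with }R_j-\eta_j<s_k\le R_j.
\end{equation}
This completes the induction. The center of a call at level $j$ satisfies $\|c-u_0\|\le\sum_{i<j}R_i=2R-2R_j$. Therefore
\begin{equation}\label{eq:balls}
\Ball(c,2R_j)\subset\Ball(u_0,2R),
\end{equation}
and the smaller ball contains $w$ and all the $z_k$.

Let $k$ be outer. If $j\ge1$, then $\|z_k-w\|\ge R_j-\eta_j-\delta_j\ge R_j/2$. By \eqref{eq:outer} and the choice of $\delta_j$,
\begin{align*}
s_k\ip{e_k}{Vz_k-Vw}&=\ip{z_k-w}{Vz_k-Vw}+\ip{w-c}{Vz_k-Vw}\\
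&\ge\frac{R_j}2\psi(R_j/2)-\delta_jb\ \ge\ \frac{R_j}4\psi(R_j/2).
\end{align*}
If $j=0$, then $c=u_0$ and $Vw=0$, so \eqref{eq:um} and \eqref{eq:valid} give
\[
\ip{e_k}{Vz_k-Vw}\ge\psi(s_k)-\|Vu_0\|\ge\tfrac12\psi(R/2).
\]
In both cases $\ip{e_k}{Vz_k-Vw}\ge\psi(\eta_j)/4$. The vector $\bar e$ is the sum of $t^ke_k$ over the inner indices. Together with \eqref{eq:inner}, this shows that
\[
\Sigma(w)+\ip{\bar e}{Vw}\ge\tfrac18N_j\psi(\eta_j).
\]
On the other hand, Lemma \ref{lem:avg}(i) with $D=2R_j$ and $N_j^{-\alpha_j}\le\alpha_j$ gives
\[
\Sigma(w)\le\frac{8(\pi+1)N_jR_jb\,\alpha_j}{\eta_j}
\le\frac{34}{300}N_j\psi(\eta_j)<\tfrac18N_j\psi(\eta_j).
\]
This proves \eqref{eq:claim}.

\emph{Schedule II.} By induction $\|\bar z_k-c\|\le k\eta_j\le R_j$, so every index is inner. We may use \eqref{eq:inner} with $\psi(s)=s$, which gives $\Sigma(w)+\ip{\bar e}{Vw}\ge N\eta_j/2$. For all $j\ge0$ we have $\|c-w\|\le\delta_j=2\Lambda\eta_j$. Lemma \ref{lem:avg}(ii) and the choice of $N$ give
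\[
\Sigma(w)\le16\Lambda^2\alpha^{-3}N^{1-\alpha}\eta_j<N\eta_j/2.
\]
Again \eqref{eq:claim} follows.

(i) A terminating call $\Cut(j,c)$ generates finitely many further calls, and we use induction on their number. If it returns $v/\|v\|$, Lemma \ref{lem:base} applies; for Schedule I we use \eqref{eq:balls} and $3\delta_j\le2R_j$. Otherwise it runs $\Sweep(j,c)$, whose direct calls return cuts by the induction hypothesis. Taking $w=c$ in \eqref{eq:claim} shows that $\bar e\ne0$. Taking $w=c-\delta_j\bar e/\|\bar e\|$ then shows that $\bar e/\|\bar e\|$ is a $\delta_j$-cut at $c$.

(ii) If $\Sweep(0,u_0)$ terminated, (i) and \eqref{eq:claim} would give $\ip{\bar e}{Vu^*}>0$. This is impossible because $Vu^*=0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:alt}.}
We follow an infinite branch of the tree of calls, as in K\"onig's lemma. Every prediction ends after finitely many steps by Lemma \ref{lem:res}(ii), and every sweep makes finitely many direct calls. So a nonterminating sweep at level $j$ makes a nonterminating call to $\Cut$ at level $j+1$. That call fails the test in its third line and runs a nonterminating sweep. By induction we obtain nested nonterminating calls $\Cut(j,c_j)$ for all $j\ge1$. Let $n_j$ be the index of the iterate recorded by the $j$th of these calls.

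Every iterate with $n>n_j$ is recorded inside $\Cut(j,c_j)$. It therefore has level greater than $j$, and the test $\|\bar z_k-c\|\le R_i$ in each intervening sweep gives
\[
\|u_n-c_j\|\le\sum_{i\ge j}R_i\qquad(n\ge n_j).
\]
So $(u_n)$ is a Cauchy sequence; let $\bar u$ be its limit. The levels of the iterates tend to infinity, and hence $\xi_n:=u_n-r_n-\sigma v_n\to0$. By Lemma \ref{lem:res}(i),
\[
r_n=J(u_n-\xi_n)\to J\bar u,\qquad\sigma v_n\to\bar u-J\bar u.
\]
The failed tests give $\|v_{n_j}\|<2\delta_j/(\sigma-\rho)\to0$. Thus $J\bar u=\bar u$, which proves all the assertions. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}
Some pair $(R,b)$ satisfies \eqref{eq:valid}. By Lemma \ref{lem:deep}(ii), the run for this pair would not terminate. So there is a first pair in the enumeration, valid or not, whose run does not terminate. The earlier runs record finitely many iterates. Lemma \ref{lem:alt} applies to this last run and gives (ii) and (iii). Assertion (i) follows from (iii). \qed

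\medskip
\noindent\textbf{Proof of Theorem \ref{th:rate}.}
(i) Apply Lemmas \ref{lem:deep}(ii) and \ref{lem:alt}.

(ii) There are at most $N^i$ iterates of level $i$, and hence at most $2N^j$ of level at most $j$. Let $j\ge1$ be the largest integer with $2N^j<n$. One of the first $n$ iterates has level greater than $j$. It is recorded inside an earlier call of level $j$ that failed its test, so that call has $\|v\|<2\delta_j/(\sigma-\rho)$. Since $N=\Lambda^p$ and $2N^{j+1}\ge n$, we have $\delta_j=\delta_0N^{-j/p}\le\delta_0(2N/n)^{1/p}$.

(iii) Let $j\ge1$ be the least integer with $N\delta_j\le\varepsilon$. Divide the sequence $(u_n)_{n\ge1}$ into consecutive blocks by starting a new block at each iterate of level at most $j$. There are at most $2N^j$ blocks. Each is either a single iterate or the set of iterates recorded during one call of level $j$. Its diameter is thus at most
\[
2\sum_{i\ge j}R_i=\frac{N\delta_j}{\Lambda-1}\le\varepsilon.
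\]
So $k_i$ and $l_i$ belong to different blocks for each $i$, and $m\le2N^j$. By minimality, $\Lambda^{j-1}<N\delta_0/\varepsilon$. Therefore $N^j\le N(N\delta_0/\varepsilon)^p$.

(iv) Consider a call $\Cut(j,c)$. If $j=1$, put $c'=u^*$. Then $Jc'=c'$ and $\|c-c'\|\le R_0+\delta_0$. If $j\ge2$, let $(r',v')$ be the prediction of the enclosing call of level $j-1$, and put $c'=r'+\sigma v'$. Then
\[
\|c'-Jc'\|=\sigma\|v'\|<\frac{2\sigma\delta_{j-1}}{\sigma-\rho},\qquad
\|c-c'\|\le R_{j-1}+\varepsilon_{j-1}.
\]
Since $I-J$ is Lipschitz, in both cases $\|c-Jc\|\le C\varepsilon_j$, with $C$ depending only on the listed parameters. Lemma \ref{lem:res}(ii) completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:low}.}
We use a resisting oracle \cite{NY,CDHS}. The preconditioner comes from a multiplier with a Fisher--Hartwig jump symbol \cite{BS}.

\emph{The preconditioner.} Let $m=2n$ and $\beta=(1-\alpha)/2$, and write $(1-X)^{-\beta}=\sum_{i\ge0}\omega_iX^i$. Then $0\le\omega_i=\prod_{l=1}^i(1-\frac{1-\beta}l)\le(i+1)^{\beta-1}$, and
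\[
\sum_{i\ge0}\omega_i^2\le\frac2\alpha,\qquad
\sum_{i=0}^m\omega_i=\prod_{l=1}^m\Big(1+\frac\beta l\Big)
\ge\prod_{l=1}^m\Big(1+\frac1l\Big)^\beta\ge m^\beta.
\]
Identify the basis vector $\mathbf b_k$ of $\ell^2(\mathbb Z)$ with $\mathrm e^{\mathrm ik\vartheta}$. Let $W$ be multiplication by $(1-\mathrm e^{\mathrm i\vartheta})^\beta(1-\mathrm e^{-\mathrm i\vartheta})^{-\beta}$. This symbol is conjugate symmetric, has modulus one, and has argument in $[-\beta\pi,\beta\pi]$. So $W$ is a real orthogonal operator, and it is strongly monotone with constant $\cos(\beta\pi)=\mu/q$. Multiplying symbols shows that
\[
\mathbf h_k=\sum_{i\ge0}\omega_i\mathbf b_{k-i}\qquad\text{satisfies}\qquad
W^*\mathbf h_k=\sum_{i\ge0}\omega_i\mathbf b_{k+i}.
\]

Let $H_0$ be an $m$-dimensional space of sequences supported on the nonpositive integers that contains the restrictions of $\mathbf h_1,\dots,\mathbf h_m$ to those integers. Put $H_k=H_0\oplus\operatorname{span}\{\mathbf b_1,\dots,\mathbf b_k\}$, with orthogonal projection $\Pi_k$. We work in $H_{2m}$, which has dimension $6n$. The compression $W_0$ of $W$ to this space is $1$-Lipschitz and $(\mu/q)$-strongly monotone.

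Let $z^*=R(2m)^{-1/2}\sum_{i=1}^{2m}\mathbf b_i$. For $1\le k\le m$ and $u\in H_{k-1}$,
\[
\ip{\mathbf h_k}{W_0(z^*-u)}=\ip{W^*\mathbf h_k}{z^*}\ge R(2m)^{-1/2}m^\beta.
\]
Since $\mathbf h_k\in H_k$ and $\|\mathbf h_k\|^2\le2/\alpha$, we conclude that
\begin{equation}\label{eq:chain}
\|\Pi_kW_0(u-z^*)\|\ge\varepsilon:=\tfrac12\sqrt\alpha\,Rm^{-\alpha/2}\qquad(u\in H_{k-1}).
\end{equation}

\emph{The operator.} Use coordinates in an orthonormal basis that lists a basis of $H_0$ first and then $\mathbf b_1,\dots,\mathbf b_{2m}$. For a vector $y$, let $\tilde y$ be obtained by clipping each coordinate to $[-\varepsilon,\varepsilon]$. Define
\[
(Gy)_i=\theta_i(y)\tilde y_i,\qquad
\theta_i(y)=\max\Big\{0,\ 1-\frac1\varepsilon\Big(\sum_{l<i}\tilde y_l^2\Big)^{1/2}\Big\}.
\]
Clearly $\ip{Gy}{y}\ge0$. The set $I(y)=\{i:\theta_i(y)>0\}$ is an initial segment of the indices, and $\sum_{i\in I(y)}\tilde y_i^2\le2\varepsilon^2$. Given $y,y'$, we may assume $I(y')\subset I(y)$. Then
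\[
(Gy-Gy')_i=\theta_i(y')(\tilde y_i-\tilde y'_i)+(\theta_i(y)-\theta_i(y'))\tilde y_i.
\]
The last term vanishes outside $I(y)$, and $|\theta_i(y)-\theta_i(y')|\le\|y-y'\|/\varepsilon$. So $G$ is $(1+\sqrt2)$-Lipschitz.

If $\|\Pi_ky\|\ge\varepsilon$, then also $\|\Pi_k\tilde y\|\ge\varepsilon$, and hence $Gy\in H_k$. Moreover, $\theta_i(y)\ge1/2$ on the shortest initial segment on which $\tilde y$ has norm at least $\varepsilon/2$. Hence $\|Gy\|\ge\varepsilon/4$.

Define $B_0u=\frac L3G(W_0(u-z^*))$. This map is $L$-Lipschitz and satisfies $\ip{B_0u}{W_0(u-z^*)}\ge0$. By \eqref{eq:chain},
\begin{equation}\label{eq:zero}
u\in H_{k-1},\ 1\le k\le m\quad\Longrightarrow\quad
B_0u\in H_k\ \text{ and }\ \|B_0u\|\ge L\varepsilon/12.
\end{equation}

\emph{The resisting oracle.} We build a linear isometry $U:H_{2m}\to\mathbb R^{6n}$ while the method runs. Define it arbitrarily on $H_0$. Suppose that it is defined on $H_{2k-2}$ when the method chooses $w_k$. Extend it to $H_{2k}$ so that $w_k\in UH_{2k-1}$, and answer $UB_0U^{-1}w_k$. By \eqref{eq:zero}, this answer does not depend on later extensions. After $n$ queries, complete $U$ arbitrarily.

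All answers agree with $B=UB_0U^{-1}$. This map satisfies \eqref{eq:pm} with $\rho=0$, $M=qUW_0U^{-1}$ and $u^*=Uz^*$. Finally, \eqref{eq:zero} gives
\[
\|Bw_k\|\ge\frac{L\varepsilon}{12}\ge\frac{\sqrt\alpha}{24\sqrt2}\,LR\,n^{-\alpha/2}\qquad(k\le n).
\]
Since $24\sqrt2<34$ and $\alpha/2=1/p_*$, the theorem follows. \qed

\end{document}
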